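# On Universal and Dimension-Free LSHs for Inner Product Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Neyshabur and Srebro (2015) gave a locality sensitive hash for inner products that is *dimension-free* and *universal* (valid for all thresholds at once), assuming that data and queries are normalized in the Euclidean norm. We show that the first property does not need this assumption. For data bounded in $\ell_p$, $1<p<\infty$, and queries bounded in the dual norm, we construct dimension-free hashes for all thresholds. We also determine the optimal hashing quality $\rho$, with $1/\rho-1$ tight up to absolute constants in all parameters. Universality, in contrast, is possible *if and only if* the space is isomorphic to a Hilbert space. In the Euclidean setting itself, we determine the optimal gap between collision probabilities, up to absolute constants, in every dimension $d\ge4$.

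## 1 Introduction

In Maximum Inner Product Search (MIPS), we store a database $\mathcal S$ of vectors and answer a query $y$ with
$$\arg\max_{x\in\mathcal S}\ \langle x,y\rangle .$$
The answer is unaffected by scaling. We may therefore pick *any* norm, scale the database into its unit ball, and normalize the query in the dual norm. In the approximate problem, we must return a vector with inner product above $cS$ whenever one with inner product at least $S$ exists. A locality sensitive hash (LSH) of quality $\rho<1$ does this in query time about $|\mathcal S|^\rho$ (Indyk and Motwani, 1998).

Shrivastava and Li (2014) introduced asymmetric LSH (ALSH) for this problem. Neyshabur and Srebro (2015, Theorem 4.2) then combined a transformation of Bachrach et al. (2014) with random hyperplanes (Charikar, 2002). The resulting SIMPLE-LSH is symmetric and universal, and its quality does not depend on the dimension. Better exponents have since been obtained with spherical and data-dependent hashes (Andoni and Razenshteyn, 2015; Andoni et al., 2015; Ahle et al., 2016).

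All these guarantees assume Euclidean normalization. If the data is bounded in $\ell_p^d$, converting to the Euclidean norm can shrink $S$ by a factor $d^{|1/p-1/2|}$, and every one of these exponents then tends to $1$. The closest work on other norms is that of Andoni, Błasiok and Filtser (2023). They estimate $\ell_p$ inner products to accuracy $\varepsilon$ with $O(\varepsilon^{-2}\log d)$ bits of two-way communication, which does not give a dimension-free hash.

Our main result (Section 4) removes the Euclidean assumption. For every $1<p<\infty$, with conjugate exponent $p'$, and all $0<S,c<1$, the best dimension-free quality satisfies
$$\frac1{\rho^*_p}-1=\Theta\!\left(\frac{S(1-c)}{\max(p,p')\,(1-S)}\right)$$
with absolute constants. For $p=2$ this order follows from earlier work, and we do not improve the Euclidean exponent. For $p\ne2$ we know of no earlier dimension-free hash for general thresholds.

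Our hash has a precision parameter, and some dependence on the thresholds is unavoidable. In Section 3 we prove a converse to the theorem of Neyshabur and Srebro: a universal hash exists only when a linear change of variables reduces the problem to theirs. Section 5 returns to the Euclidean setting and replaces the bounds of Ahle et al. (2016) on the collision gap by tight ones. Section 6 treats Schatten norms and all spaces with an unconditional basis.

## 2 Locality Sensitive Hashing

Let $E$ be a real Banach space with unit ball $\mathcal X_\bullet$. Let $\mathcal Y_\circ$ and $\mathcal Y_\bullet$ be the unit sphere and unit ball of $E^*$. An **asymmetric hash** is a random pair $(f,g)$ of maps into a countable alphabet, assumed jointly measurable in finite dimensions. It is **symmetric** if $f=g$. Write $\operatorname{col}(x,y)=\mathbb P[f(x)=g(y)]$.

**Definition 1.** Let $0<S,c<1$. A hash is an **$(S,cS)$-ALSH for $E$**, with probabilities $p_1>p_2$, if for all $x\in\mathcal X_\bullet$ and $y\in\mathcal Y_\circ$:

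- $\langle x,y\rangle\ge S$ implies $\operatorname{col}(x,y)\ge p_1$;
- $\langle x,y\rangle\le cS$ implies $\operatorname{col}(x,y)\le p_2$.

Its **gap** is $p_1-p_2$ and its **quality** is $\rho=\log p_1/\log p_2$. It is **universal** if it is an $(S,cS)$-ALSH for all $0<S,c<1$.

Our asymmetric constructions are also valid for unnormalized queries $y\in\mathcal Y_\bullet$. Logarithms are natural. Note that $1/\rho-1=\log(p_1/p_2)/\log(1/p_1)$. Throughout, we write
$$\varepsilon=S(1-c),\qquad R=\frac{S(1-c)}{1-S}.$$

On the unit ball of a Hilbert space, the SIMPLE-ALSH of Neyshabur and Srebro is a binary hash with
$$\operatorname{col}(x,y)=1-\frac{\arccos\langle x,y\rangle}{\pi}. \tag{1}$$
This function has slope at least $1/\pi$. For normalized queries, SIMPLE-LSH achieves (1) symmetrically.

We need three elementary facts. The first is a form of the max-norm bound of Neyshabur and Srebro (2015, Appendix B). Below, $\sigma_i$ are independent uniform signs.

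**Lemma 1.** *For any hash, any $x_1,\dots,x_n$, and any finite set $V$ of queries,*
$$\mathbb E\max_{y\in V}\sum_i\sigma_i\operatorname{col}(x_i,y)\le\sqrt n .$$
*The same holds with data and queries exchanged.*

*Proof.* The random basis vectors $e_{f(x)}$ and $e_{g(y)}$ are unit vectors in $L_2(\ell_2)$, with inner product $\operatorname{col}(x,y)$. The maximum is therefore at most $\|\sum_i\sigma_ie_{f(x_i)}\|$, whose mean square is $n$. ∎

**Lemma 2.** *A functional of norm at most $1$ on a proper closed subspace of $E$ has an extension in $\mathcal Y_\circ$.*

*Proof.* Take a Hahn–Banach extension and add a multiple of a nonzero functional vanishing on the subspace. By continuity, some multiple gives norm $1$. ∎

The third fact uses tensor powers, a standard amplification device (Valiant, 2015). We have $\|x^{\otimes m}\|_p=\|x\|_p^m$ and $\langle x^{\otimes m},y^{\otimes m}\rangle=\langle x,y\rangle^m$. So for odd $m$, an $(S^m,(cS)^m)$-ALSH for $\ell_p^{d^m}$ gives an $(S,cS)$-ALSH for $\ell_p^d$ with the same probabilities.

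**Lemma 3.** *There is an odd $m$ with $S^m-(cS)^m\ge \frac{R}{8(1+R)}$.*

*Proof.* Take the largest odd $m$ with $(m-1)(1-cS)\le\frac12$. Then $(cS)^{m-1}\ge\frac12$ and $m\ge\frac{m+1}2>\frac1{4(1-cS)}$. Hence
$$S^m-(cS)^m\ge m\varepsilon(cS)^{m-1}\ge\frac{\varepsilon}{8(1-cS)}=\frac R{8(1+R)}.\qquad∎$$

## 3 No Universal ALSH outside Hilbert Space

Neyshabur and Srebro ruled out hashing on unbounded domains. We show that bounded data and normalized queries are still not enough for universality.

Let $D(E)$ be the Banach–Mazur distance from $E$ to a Hilbert space, and let $T_2(E)$ be its type $2$ constant. Appendix A states the classical facts (A1)–(A5) used below. For a universal ALSH, let $\Delta>0$ be its best gap at thresholds $(\frac12,\frac14)$.

**Theorem 3.1.** *Let $\dim E\ge3$. A universal ALSH for $E$ exists if and only if $E$ is isomorphic to a Hilbert space. Every universal ALSH satisfies*
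$$T_2(E),\ T_2(E^*)=O(1/\Delta),\qquad D(E)=O(1/\Delta^2).$$
*Conversely, for every $D>D(E)$ there is one with $\Delta\ge1/(4\pi D)$.*

*Proof.* For the converse, take an isomorphism $J$ onto a Hilbert space with $\|J\|\le1$ and $\|J^{-1}\|\le D$. Apply (1) to $Jx$ and $(J^{-1})^*y/D$.

Now suppose we are given a universal ALSH.

*Step 1: collisions depend only on the inner product.* For $0<t<1$, define
$$\varphi(t)=\inf\{\operatorname{col}(x,y):\langle x,y\rangle\ge t\}.$$
This function is nondecreasing, and $\varphi(\frac12)-\varphi(\frac14)\ge\Delta$. If $\langle x,y\rangle=t$, universality gives $\varphi(t)\le\operatorname{col}(x,y)\le\varphi(t')$ for every $t'\in(t,1)$. Thus $\operatorname{col}(x,y)=\varphi(t)$ unless $t$ is one of the countably many discontinuities of $\varphi$.

*Step 2: smoothing by a shift.* Choose unit vectors $x_0\in E$ and $y_0\in E^*$ with $\langle x_0,y_0\rangle=1$. Let $F$ be a closed hyperplane of $\ker y_0$. For $u\in F$ and real $s$, we have $|s|\le\|sx_0+u\|$ and $\|u\|\le2\|sx_0+u\|$. So for $v$ in the unit ball of $F^*$, the functional
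$$sx_0+u\mapsto\tfrac45s+\tfrac1{10}\langle u,v\rangle$$
has norm at most $1$. Extend it to $\hat v\in\mathcal Y_\circ$ by Lemma 2.

For $u$ in the unit ball of $F$ and $a\in[\frac15,\frac35]$, put $u^a=\frac{5a}4x_0+\frac1{10}u\in\mathcal X_\bullet$. Then $\langle u^a,\hat v\rangle=a+\langle u,v\rangle/100$. Define
$$\Psi(t)=\frac52\int_{1/5}^{3/5}\varphi\Big(a+\frac t{100}\Big)\,da .$$
For $-1\le t'<t\le1$,
$$\Psi(t)-\Psi(t')=\frac52\int_{t'/100}^{t/100}\big[\varphi(\tfrac35+r)-\varphi(\tfrac15+r)\big]\,dr\ge\frac\Delta{40}(t-t').$$
Hence $\Psi^{-1}$ is $(40/\Delta)$-Lipschitz.

*Step 3: removing the nonlinearity.* Take $u_1,\dots,u_n$ in the unit ball of $F$. Let $V$ consist of one norming functional for each sum $\sum_i\pm u_i$. For all but countably many $a$, Step 1 gives
$$\operatorname{col}(u_i^a,\hat v)=\varphi(a+\langle u_i,v\rangle/100)\qquad\text{for all $i$ and all $v\in V$}.$$
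Apply Lemma 1 and average over $a$. By convexity of the maximum,
$$\mathbb E\max_{v\in V}\sum_i\sigma_i\Psi(\langle u_i,v\rangle)\le\sqrt n .$$
The contraction principle (A1), applied to $\Psi^{-1}$, now yields
$$\mathbb E\Big\|\sum_i\sigma_iu_i\Big\|\le\frac{40}\Delta\sqrt n. \tag{2}$$
Exchanging data and queries, and using almost norming vectors, proves (2) in $F^*$ as well.

*Step 4: type.* We pass from (2) to type $2$ by the standard equal-norm argument. Given nonzero $u_1,\dots,u_m$ of arbitrary norms, apply (2) to $\lfloor N\|u_j\|^2\rfloor$ copies of each $u_j/\|u_j\|$. Divide by $\sqrt N$ and let $N\to\infty$. For independent standard Gaussians $\gamma_j$, the central limit theorem gives
$$\mathbb E\Big\|\sum_j\gamma_ju_j\Big\|\le\frac{40}\Delta\Big(\sum_j\|u_j\|^2\Big)^{1/2}.$$
By (A2), $T_2(F)$ and $T_2(F^*)$ are $O(1/\Delta)$. A closed hyperplane is the range of a projection of norm at most $3$, so $E$ is $O(1)$-isomorphic to $F\oplus_2\mathbb R^2$. The same bounds therefore hold for $E$ and $E^*$. Kwapień's theorem (A3) completes the proof. ∎

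**Corollary 3.2.** *For $1\le p\le\infty$ and $d\ge3$, the supremum of $\Delta$ over universal ALSHs for $\ell_p^d$ is $\Theta(d^{-|1/p-1/2|})$.*

*Proof.* The identity map shows that $D(\ell_p^d)\le d^{|1/p-1/2|}$. The standard basis shows that $\ell_p^d$ or its dual has type $2$ constant at least $d^{|1/p-1/2|}$. ∎

## 4 Maximum Inner Product Search in $\ell_p$

For $p\neq2$, a universal hash must therefore deteriorate polynomially with the dimension. We now show that this loss disappears once we fix the precision $\varepsilon$.

Fix $1<p<\infty$ and put $\bar p=\max(p,p')$. Call a pair $0<p_2<p_1<1$ **dimension-free** if, for every $d$, some $(S,cS)$-ALSH for $\ell_p^d$ has these probabilities. Let $\rho_p^*(S,c)$ be the infimum of $\rho$ over such pairs.

**Theorem 4.1.** *For all $1<p<\infty$ and $0<S,c<1$,*
$$\frac1{384}\cdot\frac{S(1-c)}{\bar p\,(1-S)}\ \le\ \frac1{\rho^*_p(S,c)}-1\ \le\ 18\cdot\frac{S(1-c)}{\bar p\,(1-S)}.$$

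We prove the left inequality in Sections 4.1 and 4.2, and the right inequality in Section 4.3.

### 4.1 LP-ALSH

We first write a product as an average of minima. Draw a pair of scales $(A,B)$, with maximum $\Lambda\ge1$, as follows:

- with probability $1/p$, take $(A,B)=(1,\Lambda)$, where $\mathbb P[\Lambda>t]=t^{-1/p'}$ for $t\ge1$;
- with probability $1/p'$, take $(A,B)=(\Lambda,1)$, where $\mathbb P[\Lambda>t]=t^{-1/p}$ for $t\ge1$.

In both cases $\mathbb P[\Lambda>t]\le t^{-1/\bar p}$.

**Lemma 4.** *For $\|x\|_p\le1$ and $\|y\|_{p'}\le1$, let*
$$K=\sum_i\operatorname{sign}(x_iy_i)\min\big(A|x_i|^p,\ B|y_i|^{p'}\big).$$
*Then $|K|\le1$ and $\mathbb EK=\langle x,y\rangle$.*

*Proof.* One of $A,B$ equals $1$, so $|K|\le1$. For $a,b>0$, substitute $\lambda=\Lambda$ in the first case and $\lambda=1/\Lambda$ in the second:
$$\mathbb E\min(Aa,Bb)=\frac1{pp'}\int_0^\infty\min(a,\lambda b)\,\lambda^{-1-1/p'}\,d\lambda .$$
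Splitting at $\lambda=a/b$ shows that the integral equals $(p+p')a^{1/p}b^{1/p'}$. Since $p+p'=pp'$, the $i$th term of $K$ has mean $x_iy_i$. ∎

Consistent weighted sampling turns sums of minima into collision probabilities (Manasse et al., 2010; see Bessa et al., 2023, for its use with Euclidean inner products). Its collision probability is divided by the size of a union, however, whereas we need a probability affine in $K$. We obtain one by letting one side take the *first* sample and the other side the *last*.

As in SIMPLE-ALSH, first pad the vectors to unit norm:
$$x\mapsto\big[x;(1-\|x\|_p^p)^{1/p};0\big],\qquad y\mapsto\big[y;0;(1-\|y\|_{p'}^{p'})^{1/p'}\big].$$
This leaves $K$ unchanged. A side that **fails** outputs a symbol never used by the other side. One **round** uses shared randomness as follows.

1. Draw $(A,B)$. The side with scale $1$ is *light*, and the other is *heavy*.
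2. The database side gives index $i$ the weight $\alpha_i=A|x_i|^p/\Lambda$. The query side gives it the weight $\beta_i=B|y_i|^{p'}/\Lambda$. A dummy index has weight $1-1/\Lambda$ on the light side and $0$ on the heavy side. Each side now has total weight $1$.
3. For every index, draw a unit-rate Poisson process of (height, time) pairs in $[0,1]^2$. Give each point an independent uniform sign. A side *sees* a point if its height is below that side's weight for its index.
4. The light side selects the earliest point it sees. It fails if there is none, or if that point has the dummy index. The heavy side selects the latest point it sees, and outputs $+1$ if there is none.
5. A side that selected a point with non-dummy index $i$ outputs the sign of the point times the sign of its own $i$th coordinate.

Put $w(t)=1-(1-t)/e$.

**Lemma 5.** *Given $(A,B)$, a round collides with probability $w(K)/(2\Lambda)$.*

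*Proof.* The light side succeeds with probability $(1-1/e)/\Lambda$.

Consider a point at time $\tau$ that both sides see. Both select it exactly when the light side sees no earlier point and the heavy side sees no later one. These conditions concern disjoint regions, of measures $\tau$ and $1-\tau$. By the Mecke formula, the probability that both sides select the same point, with index $i$, is
$$\min(\alpha_i,\beta_i)\int_0^1e^{-\tau}e^{-(1-\tau)}\,d\tau=\frac{\min(\alpha_i,\beta_i)}e .$$
In that event they collide exactly when $x_iy_i>0$. In every other successful case, the light side's output is a uniform sign independent of the heavy side's output. The collision probability is therefore
$$\frac{1-1/e}{2\Lambda}+\frac1{2e}\sum_i\operatorname{sign}(x_iy_i)\min(\alpha_i,\beta_i)=\frac{w(K)}{2\Lambda}.\qquad∎$$

It remains to cancel the random factor $1/\Lambda$. For an integer $k\ge1$, set $T=e^{4\bar pk}$. The hash **LP-ALSH$(k)$** concatenates $k$ independent rounds. A shared coin retains the result with probability $\min(1,\Lambda_1\cdots\Lambda_k/T)$, and otherwise both sides fail. The hash has expected description size and evaluation time $O(kd)$.

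**Theorem 4.2.** *In every dimension, LP-ALSH$(k)$ is an $(S,cS)$-ALSH simultaneously for all $S,c$ with $S(1-c)\ge25\cdot3^{-k}$. It has probabilities*
$$p_1=(1-3^{-k})\Big(\frac{w(S)}{2e^{4\bar p}}\Big)^k,\qquad p_2=\Big(\frac{w(cS)}{2e^{4\bar p}}\Big)^k,$$
*and its quality satisfies $1/\rho-1\ge S(1-c)/(16\bar p)$.*

*Proof.* Let $t=\langle x,y\rangle$. By Lemma 5,
$$2^kT\operatorname{col}(x,y)=\mathbb E\Big[\min\Big(1,\frac T{\Lambda_1\cdots\Lambda_k}\Big)\prod_jw(K_j)\Big].$$
By Lemma 4, the product lies in $[0,1]$ and has mean $w(t)^k$. Therefore
$$w(t)^k-\mathbb P[\Lambda_1\cdots\Lambda_k>T]\ \le\ 2^kT\operatorname{col}(x,y)\ \le\ w(t)^k .$$
The tail bound on $\Lambda$ gives $\mathbb E\Lambda^{3/(4\bar p)}\le4$. By Markov's inequality, the subtracted probability is at most $(4e^{-3})^k\le(w(0)/3)^k$. Since $w$ is increasing, the stated $p_1$ and $p_2$ follow.

For the quality, note that $-\log(1-3^{-k})\le1.5\cdot3^{-k}\le0.06\,\varepsilon$. Also, $\log(w(S)/w(cS))\ge\varepsilon/e$ because $w\le1$. Using $\bar p\ge2$, we get
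$$\log\frac{p_1}{p_2}\ge0.3\,k\varepsilon,\qquad\log\frac1{p_1}\le k\Big(4\bar p+\log\frac2{w(0)}\Big)+0.06\le4.8\,\bar pk .$$
The ratio of these quantities is at least $\varepsilon/(16\bar p)$. ∎

### 4.2 Thresholds Close to One

For $S\le\frac12$, Theorem 4.2 already has the order claimed in Theorem 4.1. When $R$ is large we use a second hash, designed for nonnegative vectors.

**Lemma 6.** *Restrict to nonnegative vectors, and let $0<S'<S<1$. There are dimension-free $(S,S')$-ALSHs with $1/\rho-1$ arbitrarily close to*
$$\frac{\log(S/S')}{(\bar p+1)\log(1/S)} .$$

*Proof.* Fix $T\ge1$. Draw $(A,B)$ and, for each index, a Poisson process of rate $1/T$ on $(0,\infty)$. At index $i$, the database side sees the points below $Ax_i^p$, and the query side sees those below $By_i^{p'}$. A side that sees exactly one point in total outputs the label of that point. Otherwise it fails.

The two regions have an intersection of measure $K$ and a union of measure $U\le1+\Lambda$. Given $(A,B)$, the collision probability is $(K/T)e^{-U/T}$. For $t=\langle x,y\rangle$, Lemma 4 gives
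$$\frac{t-T^{-1/\bar p}}{e^2T}\le\operatorname{col}(x,y)\le\frac tT ,$$
where the lower bound keeps only the event $\Lambda\le T$.

Apply this hash to $x^{\otimes k}$ and $y^{\otimes k}$, with $T=(2/S^k)^{\bar p}$. We obtain $p_1=S^k/(2e^2T)$ and $p_2=(S')^k/T$. Now let $k\to\infty$. ∎

*Proof of the left inequality in Theorem 4.1.* If $R\le2$, Lemma 3 supplies a tensor power with $S^m-(cS)^m\ge R/24$. Theorem 4.2 then gives $1/\rho-1\ge R/(384\bar p)$.

If $R>2$, replace $x$ by $[x_+;x_-]$ and $y$ by $[y_+;y_-]$, their positive and negative parts. Norms are preserved. The inner product $t$ becomes $\frac12(t+\sum_i|x_iy_i|)$, which lies between $t$ and $\frac{1+t}2$. We may therefore apply Lemma 6 with
$$S'=\frac{1+cS}2=S-\frac{(1-S)(R-1)}2 .$$
Since $\log(S/S')\ge(S-S')/S$ and $\log(1/S)\le(1-S)/S$,
$$\frac1{\rho_p^*}-1\ge\frac{R-1}{2(\bar p+1)}\ge\frac R{6\bar p}.\qquad∎$$

### 4.3 No Better ALSH

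We compare correlated and independent pairs through hypercontractivity. This method is due to Motwani et al. (2007); see also Andoni and Razenshteyn (2016) and Ahle and Knudsen (2020). The factor $1/\bar p$ comes from making one vector sparse and the other dense.

For $0<\mu,\alpha<1$, let $\eta$ be uniform in $\{\pm1\}^n$. Independently for each $i$, set $\xi_i$ equal to $0$, $\eta_i$ or $-\eta_i$, with probabilities $1-\mu$, $\mu\frac{1+\alpha}2$ and $\mu\frac{1-\alpha}2$, respectively.

**Lemma 7.** *Let $L=1+\frac13\log\frac1\mu$ and $\tau=\alpha/L$. For all sets $U,V$,*
$$\mathbb P[\xi\in U,\ \eta\in V]\le\big(\mathbb P[\xi\in U]\,\mathbb P[\eta\in V]\big)^{1/(1+\tau)}.$$

*Proof.* Let $r=1+1/\tau>2$, the exponent conjugate to $1+\tau$. By Hölder's inequality, it suffices to prove
$$\big\|\mathbb E[G(\eta)\mid\xi]\big\|_r\le\|G\|_{1+\tau}\qquad\text{for all }G\ge0 .$$
Since $r\ge1+\tau$, this inequality tensorizes by Minkowski's inequality. We may therefore take $n=1$ and, by scaling and symmetry, $G=1+b\eta$ with $0\le b\le1$. Then $\mathbb E[G\mid\xi]=1+\alpha b\xi$.

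Put $\psi(t)=\frac12[(1+t)^r+(1-t)^r]-1$. For $0\le t\le\tau$ we have $Lt<1$ and $(r-2)t\le1$, so
$$(1+Lt)^{r-2}\le e^{L-1}(1+t)^{r-2},\qquad(1-Lt)^{r-2}\le(1-t)^{r-2}.$$
Thus $\psi''(Lt)\le e^{L-1}\psi''(t)$. Integrating twice from $\psi(0)=\psi'(0)=0$ gives
$$\psi(Lt)\le L^2e^{L-1}\psi(t)\le e^{3(L-1)}\psi(t)=\psi(t)/\mu .$$
Consequently,
$$\mathbb E(1+\alpha b\xi)^r=1+\mu\psi(L\tau b)\le1+\psi(\tau b)=\mathbb E(1+\tau b\eta)^r .$$
The two-point inequality of Bonami (1970) states that $\|1+\tau b\eta\|_{1+1/\tau}\le\|1+b\eta\|_{1+\tau}$, which finishes the proof. ∎

*Proof of the right inequality in Theorem 4.1.* Let $(p_1,p_2)$ be dimension-free. Fix $0<S_-<cS$ and $S<S_+<1$, and set
$$s=\frac{S_+-S_-}{1-S_-},\qquad\mu=\Big(\frac{1+s}2\Big)^{\bar p},\qquad\alpha=\frac{2s}{1+s}.$$
Both vectors constructed below have norm exactly $1$, so either can serve as the query. We may thus assume $p\le2$, so that $\bar p=p'$. Define
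$$x=\Big[S_-^{1/p};\ (1-S_-)^{1/p}\frac\xi{\|\xi\|_p}\Big],\qquad y=\Big[S_-^{1/p'};\ (1-S_-)^{1/p'}\frac\eta{\|\eta\|_{p'}}\Big],$$
using a fixed unit vector in place of $\xi/\|\xi\|_p$ when $\xi=0$.

As $n\to\infty$, the inner product $\langle x,y\rangle$ converges in probability to $S_-+(1-S_-)\alpha\mu^{1/p'}=S_+$. If $\xi$ and $\eta$ are instead drawn independently from their marginals, it converges to $S_-$. The average collision probability is therefore at least $p_1-o(1)$ in the first experiment, and at most $p_2+o(1)$ in the second.

Fix $(f,g)$. For each symbol $j$, put $z_j=\mathbb P[f(x)=j]\,\mathbb P[g(y)=j]$. Cauchy–Schwarz gives $\sum_j\sqrt{z_j}\le1$. Let $\rho_0=\frac{1-\tau}{1+\tau}$. By Lemma 7 and Hölder's inequality, the collision probability in the first experiment is at most
$$\sum_jz_j^{\rho_0}\big(\sqrt{z_j}\big)^{1-\rho_0}\le\Big(\sum_jz_j\Big)^{\rho_0}.$$
Here $\sum_jz_j$ is the collision probability in the second experiment. Average over $(f,g)$, apply Jensen's inequality, and let $n\to\infty$. This gives $p_1\le p_2^{\rho_0}$, and so
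$$\frac1\rho-1\le\frac{2\alpha}{L-\alpha}\le\frac{6\alpha}{\log(1/\mu)}=\frac{12s}{\bar p\,(1+s)\log\frac2{1+s}}\le\frac{18s}{\bar p\,(1-s)} .$$
The last step uses $(1+s)\log\frac2{1+s}\ge(1-s)\log2$, which follows from concavity on $[0,1]$. Finally, $s/(1-s)\to R$ as $S_-\to cS$ and $S_+\to S$. ∎

### 4.4 Theoretical Comparison

Let $p\ne2$ and $D=d^{|1/p-1/2|}$. A Euclidean hash applied after rescaling sees the thresholds $S/D$ and $cS/D$. For $S\le\frac12$, the guarantees compare as follows.

| Hash | $1/\rho-1$ |
|---|---|
| SIMPLE-ALSH, after rescaling | $\Theta(\varepsilon/D)$ |
| Spherical or data-dependent hashing, after rescaling | $\Theta(\varepsilon/D)$ |
| LP-ALSH | $\Theta(\varepsilon/\bar p)$ |
| Any dimension-free ALSH | $O(\varepsilon/\bar p)$ |

The improvement is asymptotic. We have not optimized the constants, and the collision probabilities of LP-ALSH are small, of order $\varepsilon^{\Theta(\bar p)}$.

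For $p>2$, asymmetry is necessary even with normalized queries. The query $y=d^{-1/p'}(1,\dots,1)$ is also a legal database vector, and $\langle y,y\rangle=d^{1-2/p'}\to0$. In large dimension, a symmetric hash would therefore have $p_2=1$.

## 5 Euclidean Vectors in Fixed Dimension

Ahle et al. (2016) made the impossibility theorem of Neyshabur and Srebro quantitative. Their upper bounds on the gap are inverse logarithmic in the parameters when the dimension is fixed. They improve to $O(\sqrt S)$ once $d$ is polynomially large in $1/(cS)$. In fact, the correct order is $\min(1,R)$, and four dimensions suffice.

**Theorem 5.1.** *Let $d\ge4$ and $0<S,c<1$. Every $(S,cS)$-ALSH for $\ell_2^d$ satisfies*
$$p_1-p_2\le\log\frac{1-cS}{1-S}=\log(1+R).$$
*Some symmetric binary hash has gap at least $\frac R{8\pi(1+R)}$.*

*Proof.* For the second claim, apply SIMPLE-LSH to the tensor power from Lemma 3.

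For the first, restrict the hash to the unit sphere of $\mathbb R^4$, with its uniform probability measure. Let $M_\theta$ be the operator that averages a function over the points at angle $\theta$. By the Funk–Hecke formula, it acts on spherical harmonics of degree $n-1$ as multiplication by
$$\lambda_n(\theta)=\frac{\sin n\theta}{n\sin\theta},\qquad n\ge1.$$
Since $|\lambda_n|\le1$, for $0<\theta<\pi/2$ we have
$$|\lambda_n'(\theta)|=\Big|\frac{\cos n\theta}{\sin\theta}-\lambda_n(\theta)\cot\theta\Big|\le\frac{1+\cos\theta}{\sin\theta}=\frac{d}{d\theta}\log(1-\cos\theta).$$
So $M=M_{\arccos S}-M_{\arccos cS}$ has norm at most $\log(1+R)$ on $L_2$. Averaging the ALSH conditions over pairs at these two angles gives
$$p_1-p_2\le\mathbb E\sum_j\langle1_{f=j},M1_{g=j}\rangle\le\|M\|\ \mathbb E\sum_j\|1_{f=j}\|_2\|1_{g=j}\|_2\le\|M\|.\qquad∎$$

In particular, for $S\le\frac12$ and $d\ge4$, the gap of SIMPLE-LSH is within a factor $2\pi$ of the best possible, symmetric or not.

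## 6 Other Norms

Dimension-free hashes exist for many norms besides $\ell_p$. Write $[E_0,H]_\theta$ for a complex interpolation space. The splitting of harmonic measure used below is a standard interpolation technique (see Pisier, 2010). Interpolation was used for nearest neighbor search by Andoni et al. (2018).

**Theorem 6.1.** *Let $E=[E_0,H]_\theta$, regarded as a real space, where $H$ is a Hilbert space and $0<\theta<1$. For all $0<S,c<1$, there is a binary $(S,cS)$-ALSH for $E$ with gap at least $(\varepsilon/32)^{1/\theta}$.*

*Proof.* The real pairing is $\operatorname{Re}\langle x,y\rangle$. For each $x\in\mathcal X_\bullet$ and, separately, each $y\in\mathcal Y_\bullet$, choose analytic functions $X$ and $Y$ as in (A4), with $\|X(\theta)-x\|\le\varepsilon/8$ and $Y(\theta)=y$.

Let $\nu$ be harmonic measure at $\theta$ on the boundary of the strip $0<\operatorname{Re}z<1$. Define $L$ by $e^{L\theta}=32/\varepsilon$. The integrand below is bounded and continuous on the closed strip and analytic inside, so
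$$\langle X(\theta),y\rangle=\int\langle X(z),Y(z)\rangle\,e^{L(z-\theta)}\,d\nu(z).$$
The line $\operatorname{Re}z=0$ contributes at most $4e^{-L\theta}=\varepsilon/8$ in absolute value.

On the line $\operatorname{Re}z=1$, the pairing is between $H$ and $H^*$. The real part of this contribution therefore equals $M\langle P(x),Q(y)\rangle$, where $M=4e^{L(1-\theta)}$ and $P(x),Q(y)$ lie in the unit ball of the real Hilbert space $L_2(\nu;H)$. Hence
$$\big|\operatorname{Re}\langle x,y\rangle-M\langle P(x),Q(y)\rangle\big|\le\varepsilon/4 .$$
Applying (1) to $P(x)$ and $Q(y)$ gives a gap of at least $\frac\varepsilon{2\pi M}=\frac4\pi(\varepsilon/32)^{1/\theta}$. ∎

With $\theta=2/\bar p$, this covers matrices in the Schatten $p$-norm under the trace inner product, for $1<p<\infty$ and $p\ne2$. It also gives a complete classification of spaces with an unconditional basis.

**Corollary 6.2.** *Let $E$ be infinite-dimensional with an unconditional basis.*

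1. *If $E$ is isomorphic to a Hilbert space, it has a universal ALSH.*
2. *If $E$ contains the spaces $\ell_1^n$ uniformly, it has no $(S,cS)$-ALSH for any $0<S,c<1$.*
3. *Otherwise, it has an $(S,cS)$-ALSH for every $0<S,c<1$, but no universal ALSH.*

*Proof.* The statements about universality follow from Theorem 3.1.

For (2), we use an indexing instance, as in Andoni, Błasiok and Filtser (2023). By (A5), there are $x_1,\dots,x_n\in\mathcal X_\bullet$ with $\|\sum_ia_ix_i\|\ge S\sum_i|a_i|$ for all $a$. For each sign vector $\sigma$, Lemma 2 gives $y_\sigma\in\mathcal Y_\circ$ with $\langle x_i,y_\sigma\rangle=S\sigma_i$. By Lemma 1,
$$\frac{n(p_1-p_2)}2\le\mathbb E\sum_i\sigma_i\operatorname{col}(x_i,y_\sigma)\le\sqrt n ,$$
which fails for large $n$.

For (3), fact (A5) gives a linear embedding $J$ into a space covered by Theorem 6.1, with $\|x\|/D\le\|Jx\|\le\|x\|$ for some $D$. By Hahn–Banach, each query $y$ yields a functional $y'$ of norm at most $1$ with $\langle Jx,y'\rangle=\langle x,y\rangle/D$. Apply that theorem, whose hash accepts unnormalized queries, with threshold $S/D$. ∎

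## 7 Conclusion

The two guarantees of SIMPLE-LSH extend to different classes of norms:

- Universality is possible exactly in spaces isomorphic to a Hilbert space.
- Dimension-free hashing is possible in every $\ell_p$ with $1<p<\infty$, and the optimal $1/\rho-1$ has order $S(1-c)/(\bar p(1-S))$.
- Among spaces with an unconditional basis, hashing at fixed thresholds is possible exactly when the space does not contain the spaces $\ell_1^n$ uniformly.

We leave open the exact value of $\rho_p^*$ for $p\ne2$, and the optimal quality for Schatten norms.

## References

- T. Ahle and J. Knudsen. Subsets and supermajorities: optimal hashing-based set similarity search. *FOCS*, 2020.
- T. Ahle, R. Pagh, I. Razenshteyn and F. Silvestri. On the complexity of inner product similarity join. *PODS*, 2016.
- A. Andoni, J. Błasiok and A. Filtser. Communication complexity of inner product in symmetric normed spaces. *ITCS*, 2023.
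- A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn and L. Schmidt. Practical and optimal LSH for angular distance. *NIPS*, 2015.
- A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn and E. Waingarten. Hölder homeomorphisms and approximate nearest neighbors. *FOCS*, 2018.
- A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. *STOC*, 2015.
- A. Andoni and I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. *SoCG*, 2016.
- Y. Bachrach et al. Speeding up the Xbox recommender system using a Euclidean transformation for inner-product spaces. *RecSys*, 2014.
- J. Bergh and J. Löfström. *Interpolation Spaces*. Springer, 1976.
- A. Bessa et al. Weighted minwise hashing beats linear sketching for inner product estimation. *PODS*, 2023.
- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
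- M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*, 1998.
- S. Kwapień. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Math.*, 1972.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II*. Springer, 1979.
- M. Manasse, F. McSherry and K. Talwar. Consistent weighted sampling. Microsoft Research technical report, 2010.
- B. Maurey. Type, cotype and K-convexity. *Handbook of the Geometry of Banach Spaces*, vol. 2, 2003.
- R. Motwani, A. Naor and R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM J. Discrete Math.*, 2007.
- B. Neyshabur and N. Srebro. On symmetric and asymmetric LSHs for inner product search. *ICML*, 2015.
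- G. Pisier. Some applications of the complex interpolation method to Banach lattices. *J. Analyse Math.*, 1979.
- G. Pisier. Complex interpolation between Hilbert, Banach and operator spaces. *Mem. Amer. Math. Soc.*, 2010.
- A. Shrivastava and P. Li. Asymmetric LSH (ALSH) for sublinear time maximum inner product search (MIPS). *NIPS*, 2014.
- G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 2015.

## Appendix A: Type and Interpolation

The type $2$ constant $T_2(E)$ is the least $T$ such that $\mathbb E\|\sum_i\sigma_iu_i\|^2\le T^2\sum_i\|u_i\|^2$ for all finite families in $E$. We use the following published results.

**(A1) Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12 and its proof). If $V\subset\mathbb R^n$ is finite and $\chi$ is a real $L$-Lipschitz function, then
$$\mathbb E\max_{t\in V}\sum_i\sigma_i\chi(t_i)\le L\,\mathbb E\max_{t\in V}\sum_i\sigma_it_i .$$

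**(A2) Kahane's inequality and Gaussian comparison** (Ledoux and Talagrand, 1991, Chapter 4). In every Banach space,
$$\Big(\mathbb E\Big\|\sum_i\sigma_iu_i\Big\|^2\Big)^{1/2}\le C\,\mathbb E\Big\|\sum_i\gamma_iu_i\Big\|,$$
where $C$ is an absolute constant.

**(A3) Kwapień's theorem** (Kwapień, 1972; see Maurey, 2003). The distance $D(E)$ is at most the product of the type $2$ and cotype $2$ constants of $E$. The latter is at most $T_2(E^*)$, so $D(E)\le T_2(E)T_2(E^*)$.

**(A4) Analytic representatives** (Bergh and Löfström, 1976, Theorem 4.2.2, Lemma 4.2.3 and Corollary 4.5.2). Let $E=[E_0,H]_\theta$ with $H$ a Hilbert space. We may assume that $E_0\cap H$ is dense in both $E_0$ and $H$, and then $E^*=[E_0^*,H^*]_\theta$ isometrically. Given $x\in\mathcal X_\bullet$, $y\in\mathcal Y_\bullet$ and $\delta>0$, there are bounded continuous functions $X,Y$ on the strip $0\le\operatorname{Re}z\le1$, analytic inside, such that:

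- $X$ takes values in a finite-dimensional subspace of $E_0\cap H$, and $\|X(\theta)-x\|_E\le\delta$;
- $Y$ takes values in $E_0^*+H^*$, and $Y(\theta)=y$;
- $\|X\|_{E_0},\|Y\|_{E_0^*}\le2$ on $\operatorname{Re}z=0$, and $\|X\|_H,\|Y\|_{H^*}\le2$ on $\operatorname{Re}z=1$.

**(A5) Copies of $\ell_1^n$.** A space that contains the spaces $\ell_1^n$ with uniformly bounded distortion contains them with distortion arbitrarily close to $1$ (see Maurey, 2003). A space with an unconditional basis that does not contain them uniformly has an equivalent lattice norm that is $r$-convex and $r'$-concave with constants $1$, for some $1<r<2$ (Lindenstrauss and Tzafriri, 1979, Sections 1.d and 1.f). Its complexification is then $[E_0,\ell_2]_\theta$ for some Banach lattice $E_0$, with $\theta=2/r'$ (Pisier, 1979).
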